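\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Ent}{{\rm Ent}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Binomial log-Sobolev inequalities for the natural derivative on $[0,n]$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Hillion, Johnson and Yu proved a sharp Poincar\'e inequality for the binomial law with parameters $(n,t)$, using a derivative $\nabla_n$ that mixes left and right differences. We strengthen it to a log-Sobolev inequality for all positive functions $f$, in which $(\nabla_n f)^2$ is divided by the minimum of $f$ over neighbouring points. Linearization returns their inequality with its sharp constant. We then study their proposed inequality with $f$ itself in the denominator. It holds for log-concave $f$, which answers their question about natural sufficient conditions, and it holds for every positive $f$ if the entropy is taken after adding one independent Bernoulli variable. Without either restriction, we find the best constant up to absolute factors for all $n\ge2$ and all $t$. Its supremum over $t$ has order $n/(\log n)^2$.
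\end{abstract}

\section{Introduction and main results}

On the integers, the strength of a functional inequality depends on which finite difference stands in for the derivative. Write $\nabla^l f(k)=f(k)-f(k-1)$ and $\nabla^r f(k)=f(k+1)-f(k)$. For functions on $[0,n]=\{0,\ldots,n\}$, Hillion, Johnson and Yu \cite{hjy} introduced
$$\nabla_n f(k)=\frac kn\,\nabla^l f(k)+\frac{n-k}{n}\,\nabla^r f(k).$$
Their main result \cite[Theorem 1.3]{hjy} concerns the binomial weights $b_{n,t}(k)=\binom nk t^k(1-t)^{n-k}$. It says that every $h$ with mean zero under $b_{n,t}$ satisfies
\begin{equation}\label{eq:hjy}
\sum_{k=0}^n b_{n,t}(k)h(k)^2\le nt(1-t)\sum_{k=0}^n b_{n,t}(k)\left(\nabla_n h(k)\right)^2,
\end{equation}
and linear functions give equality. In this paper we pass from the variance to the entropy
$$\Ent_\nu(f)=\sum_k\nu(k)\Theta(f(k))-\Theta\Big(\sum_k\nu(k)f(k)\Big),\qquad \Theta(x)=x\log x.$$

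\begin{defi}
For $f:[0,n]\to(0,\infty)$, let $f_*(k)=\min\{f(j): j\in[0,n],\ |j-k|\le1\}$. Let $r=r(f)\ge1$ be the least number such that $1/r\le f(k+1)/f(k)\le r$ for $0\le k<n$. Put
$$I(f)=nt(1-t)\sum_{k=0}^n b_{n,t}(k)\frac{(\nabla_nf(k))^2}{f(k)},\qquad
I_*(f)=nt(1-t)\sum_{k=0}^n b_{n,t}(k)\frac{(\nabla_nf(k))^2}{f_*(k)}.$$
\end{defi}

Our first result is a log-Sobolev inequality, uniform in $n$ and $t$, which contains (\ref{eq:hjy}).

\begin{thm}\label{thm:main}
For every $n\ge1$, $t\in(0,1)$ and $f:[0,n]\to(0,\infty)$,
\begin{equation}\label{eq:main}
\Ent_{b_{n,t}}(f)\le\frac12\min\{r^4,3\}\,I_*(f).
\end{equation}
\end{thm}

Indeed, take $f=1+\eta h$ with $h$ of mean zero, divide by $\eta^2/2$ and let $\eta\to0$. Then $r\to1$ and $f_*\to1$, so (\ref{eq:main}) becomes exactly (\ref{eq:hjy}). In particular the factor $1/2$ cannot be lowered.

The log-Sobolev inequality proposed in \cite[Equation (7)]{hjy} is
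\begin{equation}\label{eq:conj}
\Ent_{b_{n,t}}(f)\le I(f).
\end{equation}
That paper gives a counterexample with $n=2$ and asks for natural conditions on $f$ that make (\ref{eq:conj}) true. We show that log-concavity is such a condition, and that one step of smoothing removes the need for any condition.

\begin{thm}\label{thm:one}
Let $n\ge1$, $t\in(0,1)$ and $f:[0,n]\to(0,\infty)$.
\begin{enumerate}
\item If $f(k)^2\ge f(k-1)f(k+1)$ for $0<k<n$, then
$$\Ent_{b_{n,t}}(f)\le\frac{r}{r+1}\,I(f)\le I(f).$$
\item For arbitrary $f$, define $F$ on $[0,n+1]$ by $Fb_{n+1,t}=(fb_{n,t})*b_{1,t}$. Then
$$\Ent_{b_{n+1,t}}(F)\le\frac{n}{n+1}\,I(f).$$
\end{enumerate}
\end{thm}

The hypothesis of Part 1 says that $fb_{n,t}$ is ultra log-concave of order $n$ \cite{liggett}. For example, it holds when $fb_{n,t}$ is the law of a sum of $n$ independent non-degenerate Bernoulli variables. For each $n$, the constant $1$ is the best one valid for all $t$ and all log-concave $f$. To see this, take $f(k)=x^k$. As $t\to0$, the ratio of the two sides of (\ref{eq:conj}) tends to $(x\log x-x+1)/(1-x)^2$, and this tends to $1$ as $x\to0$.

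The counterexample in \cite{hjy} violates (\ref{eq:conj}) by less than four per cent, so one might expect an absolute constant to repair it. Our last result shows that no absolute constant does, and hence that $f_*$ cannot be replaced by $f$ in Theorem \ref{thm:main}. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

\begin{thm}\label{thm:order}
For $n\ge2$ and $t\in(0,1)$, let $C(n,t)$ be the least constant such that $\Ent_{b_{n,t}}(f)\le C(n,t)I(f)$ for all $f:[0,n]\to(0,\infty)$. Put $\lambda=n\min\{t,1-t\}$ and $\ep=\lambda^3/n^2$. Then
\begin{equation}\label{eq:order}
C(n,t)\asymp
\begin{cases}
\dfrac{e^{\lambda}}{(1+\lambda)^2}&\text{if }\lambda\le\log n,\\[3mm]
1+\dfrac{1}{\sqrt{\ep\log(e+1/\ep)}}&\text{if }\lambda\ge\log n.
\end{cases}
\end{equation}
In particular $\sup_tC(n,t)\asymp n/(\log n)^2$, and $C(n,t)$ is bounded on a set of parameters if and only if $\min\{\lambda,1/\ep\}$ is bounded on that set.
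\end{thm}

Thus, for $t\le1/2$, the constant is bounded in the Poisson range $t\lesssim1/n$ and in the range $t\gtrsim n^{-1/3}$, and it diverges between them.

The closest earlier entropy inequality is that of Bobkov and Ledoux \cite{bl} on the discrete cube. For symmetric functions it gives (\ref{eq:conj}) with $(\nabla_nf)^2$ replaced by the larger quantity $\frac kn(\nabla^lf)^2+\frac{n-k}n(\nabla^rf)^2$, so Theorem \ref{thm:one} sharpens it for log-concave $f$. The same mean of squares appears in the variance expansions of Ernst, Reinert and Swan \cite[Example 3.13]{ers}, which build on Klaassen \cite{klaassen}. Chafa\"{\i} \cite{chafai} proved binomial $\Phi$-entropy inequalities with one-sided differences. The difficulty particular to $\nabla_n$ is that its two terms can cancel. Johnson \cite{johnson} proved a modified log-Sobolev inequality for $\nabla^r$ and a class of measures with support $\mathbb Z_+$, and asked in \cite[Remark 5.7]{survey} for counterparts using $\nabla_n$.

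Several of our tools are standard. We reduce entropy to the two-point space, as in \cite{bl,chafai}. The addition of a Bernoulli variable is called Bernoulli smoothing in \cite{gk}, where it serves a different purpose. The use of Hardy inequalities for one-dimensional log-Sobolev constants goes back to \cite{bg,miclo}. We do not know whether the factor $\min\{r^4,3\}$ in (\ref{eq:main}) can be removed, and we have not optimized the absolute constants in (\ref{eq:order}).

Section \ref{sec:ops} expresses $\nabla_n$ through an averaging operator and collects the identities we need. Section \ref{sec:lsi} proves Theorems \ref{thm:main} and \ref{thm:one}, and Section \ref{sec:order} proves Theorem \ref{thm:order}.

\section{Two averaging operators on $[0,n]$}\label{sec:ops}

Throughout, $q=1-t$, $N=n+1$ and $\Delta=\nabla^r$. We abbreviate $b_{m,t}$ to $b_m$, and write $E_m$ and $\Ent_m$ for the corresponding mean and entropy. All three theorems are invariant under the simultaneous change $k\mapsto n-k$, $t\mapsto q$.

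\begin{defi}
For a function $h$ on $[0,m]$, define $Ph$ on $[0,m-1]$ and $Uh$ on $[0,m+1]$ by
$$Ph(k)=qh(k)+th(k+1),\qquad Uh(k)=\frac{k}{m+1}h(k-1)+\frac{m+1-k}{m+1}h(k).$$
Here and below, terms with coefficient zero are omitted.
\end{defi}

The map $U$ is the degree elevation operator for Bernstein polynomials. We have $E_{m-1}Ph=E_mh=E_{m+1}Uh$ and $P\Delta=\Delta P$. The function $F$ of Theorem \ref{thm:one} is $Uf$, that is,
\begin{equation}\label{eq:F}
F(k)=f(k)-\frac kN\Delta f(k-1),\qquad F(k+1)=f(k)+\frac{n-k}N\Delta f(k)\qquad(0\le k\le n).
\end{equation}
So the natural derivative factors in two ways:
\begin{equation}\label{eq:factor}
\nabla_nf=U\Delta f=\frac Nn\,\Delta F.
\end{equation}

\begin{prop}\label{prop:id}
For any functions $h$ on $[0,n-1]$ and $w$ on $[0,n]$,
\begin{equation}\label{eq:weighted}
nE_n\left[w\,(Uh)^2\right]=E_{n-1}\left[h^2\,Pw\right]+(n-1)E_{n-2}Q,
\end{equation}
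where $Q(k)=q^2w(k)h(k)^2+2tq\,w(k+1)h(k)h(k+1)+t^2w(k+2)h(k+1)^2$. In particular,
\begin{equation}\label{eq:L2}
nE_n(Uh)^2=E_{n-1}h^2+(n-1)E_{n-2}(Ph)^2.
\end{equation}
\end{prop}

\begin{proof}
Let $S=B_1+\cdots+B_n$, with the $B_i$ independent Bernoulli($t$) variables. Then $nUh(S)=\sum_ih(S-B_i)$. Square this, multiply by $w(S)$ and take expectations. Each of the $n$ diagonal terms equals $E_{n-1}[h^2Pw]$. Conditioning on $S-B_i-B_j$ shows that each of the other $n(n-1)$ terms equals $E_{n-2}Q$. Taking $w=1$ gives (\ref{eq:L2}).
\end{proof}

For $\beta\in(0,1)$ and $x,y>0$, consider the two-point entropy
$$e_\beta(x,y)=(1-\beta)\Theta(x)+\beta\Theta(y)-\Theta((1-\beta)x+\beta y).$$
Taylor's formula with integral remainder gives
$$e_\beta(x,y)=\frac{\beta(1-\beta)(y-x)^2}{\Lambda_\beta(x,y)},\qquad
\frac1{\Lambda_\beta(x,y)}=\int_0^1\min\Big\{\frac s\beta,\frac{1-s}{1-\beta}\Big\}\frac{ds}{(1-s)x+sy}.$$

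\begin{lem}\label{lem:two}
For $x,y>0$ with $1/r\le y/x\le r$,
\begin{gather}
2\min\{x,y\}\le\Lambda_\beta(x,y)\le2\max\{x,y\},\label{eq:twoA}\\
\Lambda_\beta(x,y)\ge(1+1/r)\left((1-\beta)x+\beta y\right),\label{eq:twoB}\\
\Lambda_\beta(x,y)\ge\sqrt{1-\beta}\,x+\sqrt\beta\,y.\label{eq:twoC}
\end{gather}
\end{lem}

\begin{proof}
The minimum in the integrand has integral $1/2$, which gives (\ref{eq:twoA}).

Put $z=(1-\beta)x+\beta y$ and $\psi(s)=s\log s-s+1$, so that $e_\beta(x,y)=z[(1-\beta)\psi(x/z)+\beta\psi(y/z)]$. For $s\ge1$ we have $\psi(s)\le(s-1)^2/2$. For $s\le1$ we have $\psi(s)\le(s-1)^2/(1+s)$, because $\log s\le2(s-1)/(s+1)$. Since $x/z$ and $y/z$ are at least $1/r$, (\ref{eq:twoB}) follows.

Finally, $\Lambda_\beta$ is a weighted harmonic mean of linear functions, up to a constant factor, so it is concave and homogeneous of degree one. Hence
$$\Lambda_\beta(x,y)\ge x\Lambda_\beta(1,0)+y\Lambda_\beta(0,1)=\frac{\beta}{-\log(1-\beta)}\,x+\frac{1-\beta}{-\log\beta}\,y.$$
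The logarithmic mean dominates the geometric mean, which gives (\ref{eq:twoC}).
\end{proof}

Each of $P$ and $U$ gives a decomposition of the entropy. For $P$, telescoping shows that every positive $h$ on $[0,m]$ satisfies
\begin{equation}\label{eq:chain}
\Ent_m(h)=\sum_{j=0}^{m-1}\ \sum_{k=0}^{m-1-j}b_{m-1-j}(k)\,e_t\left(P^jh(k),P^jh(k+1)\right).
\end{equation}

\begin{prop}\label{prop:twostep}
For every positive $f$ on $[0,n]$,
$$\Ent_n(f)\le\frac r{r+1}\,tq\left\{E_{n-1}\frac{(\Delta f)^2}{Pf}+(n-1)E_{n-2}\frac{(P\Delta f)^2}{P^2f}\right\}.$$
\end{prop}

\begin{proof}
Ratios of consecutive values of $P^jf$ lie in $[1/r,r]$. By (\ref{eq:chain}) and (\ref{eq:twoB}), the entropy is at most $\frac r{r+1}tq\sum_{j=0}^{n-1}A_j$, where $A_j=E_{n-1-j}[(P^j\Delta f)^2/P^{j+1}f]$. The Cauchy--Schwarz inequality $(Pg)^2/Ph\le P(g^2/h)$ gives $A_{j+1}\le A_j$. So the sum is at most $A_0+(n-1)A_1$.
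\end{proof}

For $U$, we have $\Ent_n(f)-\Ent_N(F)=E_N[U\Theta(f)-\Theta(Uf)]$. In other words,
\begin{equation}\label{eq:split}
\Ent_n(f)=\Ent_N(F)+\sum_{k=0}^{n-1}D_k,\qquad D_k=b_N(k+1)\,e_{(n-k)/N}(f(k),f(k+1)).
\end{equation}
Since $b_N(k+1)(k+1)(n-k)=nNtq\,b_{n-1}(k)$, Equation (\ref{eq:twoB}) gives
\begin{equation}\label{eq:Dk}
D_k=\frac nN\,\frac{tq\,b_{n-1}(k)(\Delta f(k))^2}{\Lambda_{(n-k)/N}(f(k),f(k+1))}\le tq\,b_{n-1}(k)u(k)^2,
\qquad\text{where }u(k)=\frac{\Delta f(k)}{\sqrt{F(k+1)}}.
\end{equation}
This normalization of $\Delta f$ preserves cancellation: $Uu$ vanishes wherever $\nabla_nf$ does. The next identity makes this precise, and replaces the chain rule for $\sqrt f$.

\begin{prop}\label{prop:key}
For $k\in[0,n]$ put $X=\sqrt{F(k)}$ and $Y=\sqrt{F(k+1)}$. Then
\begin{equation}\label{eq:key}
Uu(k)=\frac{XY+f(k)}{XY(X+Y)}\,\nabla_nf(k),\qquad\text{and}\qquad |Uu(k)|\le\frac{|\nabla_nf(k)|}{\sqrt{f_*(k)}}.
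\end{equation}
\end{prop}

\begin{proof}
By (\ref{eq:F}),
\begin{equation}\label{eq:XY}
\frac kN\,u(k-1)=\frac{f(k)}X-X,\qquad\frac{n-k}N\,u(k)=Y-\frac{f(k)}Y.
\end{equation}
Adding gives $\frac nNUu(k)=(Y-X)(1+f(k)/(XY))$. The identity follows because $Y^2-X^2=\frac nN\nabla_nf(k)$.

Let $z=\sqrt{f_*(k)}$. The definition of $U$ gives $X^2-z^2\ge\frac{N-k}N(f(k)-z^2)$ and $Y^2-z^2\ge\frac{k+1}N(f(k)-z^2)$. So $X,Y\ge z$ and $f(k)\le X^2+Y^2-z^2$. The inequality now follows from
\[XY(X+Y)-z(XY+X^2+Y^2-z^2)=(X-z)(Y-z)(X+Y+z)\ge0.\qedhere\]
\end{proof}

\section{Proof of the log-Sobolev inequalities}\label{sec:lsi}

In this section we assume, by symmetry, that $t\le1/2$.

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Equations (\ref{eq:L2}) and (\ref{eq:key}) give
\begin{equation}\label{eq:ubound}
tq\left\{E_{n-1}u^2+(n-1)E_{n-2}(Pu)^2\right\}\le I_*(f).
\end{equation}
Hence $\sum_kD_k\le I_*(f)$, by (\ref{eq:Dk}). Both $F(k)$ and $F(k+1)$ are at least $f_*(k)$. So (\ref{eq:chain}), (\ref{eq:twoA}), Cauchy--Schwarz and (\ref{eq:factor}) give
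$$\Ent_N(F)\le\frac{tq}2\sum_{j=0}^nE_{n-j}\frac{(P^j\Delta F)^2}{P^jf_*}\le\frac{Ntq}2\,E_n\frac{(\Delta F)^2}{f_*}\le\frac12I_*(f).$$
By (\ref{eq:split}), $\Ent_n(f)\le\frac32I_*(f)$.

For the other bound, put $g(k)=P\Delta f(k)/\sqrt{F(k+1)}$ on $[0,n-2]$. Since $F(k+1)\le rPf(k)$ and $F(k+1)\le r^2P^2f(k)$, Proposition \ref{prop:twostep} gives
\begin{equation}\label{eq:withg}
\Ent_n(f)\le\frac{r^3}{r+1}\,tq\left\{E_{n-1}u^2+(n-1)E_{n-2}g^2\right\}.
\end{equation}
Let $1\le k\le n-1$, with $X,Y$ as in Proposition \ref{prop:key}. We have $|\Delta f(k)|\le(r-1)Y^2$, so
$$|g(k-1)-Pu(k-1)|=t\,|\Delta f(k)|\,\frac{|Y^2-X^2|}{XY(X+Y)}\le t(r-1)\frac{|\nabla_nf(k)|}{\sqrt{f_*(k)}}.$$
Also $(n-1)b_{n-2}(k-1)=\frac{k(n-k)}{ntq}b_n(k)\le\frac n{4tq}b_n(k)$. As $t\le q$, it follows that
$$tq(n-1)E_{n-2}(g-Pu)^2\le\frac{(r-1)^2}4\,I_*(f).$$
By this bound, (\ref{eq:ubound}) and the triangle inequality, the right side of (\ref{eq:withg}) is at most
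\[\frac{r^3}{r+1}\Big(1+\frac{r-1}2\Big)^2I_*(f)=\frac{r^3(r+1)}4\,I_*(f)\le\frac{r^4}2\,I_*(f).\qedhere\]
\end{proof}

For Part 2 of Theorem \ref{thm:one} we need one elementary estimate.

\begin{lem}\label{lem:sum}
For $\tau\in(0,1)$ and an integer $a\ge1$, let $R_{\tau,a}(l)=\tau a+1-\tau+(1-\tau^2)l/\tau$. Then $\sum_{l=0}^{a-1}1/R_{\tau,a}(l)\le1$.
\end{lem}

\begin{proof}
Put $d_l=\tau a+(1-\tau)l$. For $l+1\le a$,
$$d_ld_{l+1}=\tau^2a^2+\tau a(1-\tau)(2l+1)+(1-\tau)^2l(l+1)\le\tau a\,R_{\tau,a}(l).$$
So the sum is at most $\frac{\tau a}{1-\tau}\sum_{l=0}^{a-1}\big(\frac1{d_l}-\frac1{d_{l+1}}\big)=\frac{\tau a}{1-\tau}\big(\frac1{\tau a}-\frac1a\big)=1$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:one}}]
{\bf Part 1:} Apply (\ref{eq:weighted}) with $h=\Delta f$ and $w=1/f$, so that its left side is $I(f)/(tq)$. We have $P(1/f)\ge1/Pf$. By Proposition \ref{prop:twostep}, it therefore suffices to prove $Q\ge(P\Delta f)^2/P^2f$.

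Write $x,y,z$ for $f(k),f(k+1),f(k+2)$, and put $\sigma=x-2y+z$ and $\delta=y^2-xz$. Then
$$(y-x)^2=x\sigma+\delta,\qquad(y-x)(z-y)=y\sigma+\delta,\qquad(z-y)^2=z\sigma+\delta.$$
At the point $k$, this gives $Q=\sigma+\delta P^2(1/f)$ and $(P\Delta f)^2=\sigma P^2f+\delta$. Hence
$$Q-\frac{(P\Delta f)^2}{P^2f}=\delta\left(P^2(1/f)-\frac1{P^2f}\right).$$
The first factor is non-negative by hypothesis, and the second by Jensen's inequality.

{\bf Part 2:} Put $\tau=\sqrt t$ and $\gamma=\sqrt q$. By (\ref{eq:chain}) and (\ref{eq:twoC}),
\begin{equation}\label{eq:smooth}
\Ent_N(F)\le tq\sum_{m=0}^n\sum_{k=0}^{n-m}b_{n-m}(k)\frac{(P^m\Delta F(k))^2}{\gamma P^mF(k)+\tau P^mF(k+1)},
\end{equation}
where $P^mh(k)=\sum_{l=0}^mb_m(l)h(k+l)$. Fix $m$ and $k$. For $0\le l\le m$ write $i=k+l$ and $l'=m-l$, so that $l\le i$ and $l'\le n-i$. Both $NP^mF(k)$ and $NP^mF(k+1)$ are non-negative combinations of the values of $f$. The coefficients of $f(i)$ in them are, respectively,
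\begin{align*}
(N-i)b_m(l)+(i+1)b_m(l+1)&\ge b_m(l)\left(N-i+tl'/q\right),\\
(i+1)b_m(l)+(N-i)b_m(l-1)&\ge b_m(l)\left(i+1+ql/t\right).
\end{align*}
Here we used $(l+1)b_m(l+1)=(t/q)l'b_m(l)$ and $(l'+1)b_m(l-1)=(q/t)l\,b_m(l)$. So the denominator in (\ref{eq:smooth}) is at least $N^{-1}\sum_lb_m(l)f(i)\rho$, where
$$\rho=\tau(i+1)+\frac q\tau\,l+\gamma(N-i)+\frac t\gamma\,l'.$$
By Cauchy--Schwarz, the fraction in (\ref{eq:smooth}) is at most $N\sum_lb_m(l)(\Delta F(i))^2/(f(i)\rho)$. Since $b_{n-m}(k)b_m(l)=b_n(i)\binom il\binom{n-i}{l'}/\binom nm$, we obtain
\begin{equation}\label{eq:smooth2}
\Ent_N(F)\le Ntq\sum_{i=0}^nb_n(i)\frac{(\Delta F(i))^2}{f(i)}\,\mathbb E_i\Big[\frac N\rho\Big],
\end{equation}
where $\mathbb E_i$ averages over $(l,l')\in[0,i]\times[0,n-i]$ with weights $\frac1N\binom il\binom{n-i}{l'}/\binom n{l+l'}$.

To interpret these weights, arrange $i$ white balls, $n-i$ black balls and a marker in uniformly random order. The weights are the joint law of the numbers of white and black balls before the marker. In particular $l$ is uniform on $[0,i]$ and $l'$ is uniform on $[0,n-i]$. Put
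$$V=\frac{R_{\tau,i+1}(l)}{i+1},\qquad W=\frac{R_{\gamma,N-i}(l')}{N-i}.$$
Lemma \ref{lem:sum} gives $\mathbb E_i[1/V]\le1$ and $\mathbb E_i[1/W]\le1$. Since $\tau\le4/5$ and $\gamma^2+\tau^2=1$, we have $2\gamma+\tau\ge2$, and so $W\ge\gamma\ge2-\tau-\gamma$. Therefore
$$\rho=(i+1)V+(N-i)W-(2-\tau-\gamma)\ge(i+1)V+(n-i)W.$$
The last two coefficients add up to $N$, so convexity of $x\mapsto1/x$ gives $\mathbb E_i[N/\rho]\le1$. The result now follows from (\ref{eq:smooth2}) and (\ref{eq:factor}).
\end{proof}

\section{The order of the best constant}\label{sec:order}

In this section it is convenient to use the symmetry the other way and assume $q\le1/2$. Then $\lambda=nq$ and $\ep=\lambda q^2$. We write $L=\log(e+1/\ep)$.

Linearizing at a linear function gives $C(n,t)\ge1/2$. In the other direction, Part 2 of Theorem \ref{thm:one} and (\ref{eq:split}) give
\begin{equation}\label{eq:reduce}
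\sum_kD_k\le\Ent_n(f)\le I(f)+\sum_kD_k.
\end{equation}
For a site $k\in[0,n]$, put $x=\sqrt{F(k)/f(k)}$ and $y=\sqrt{F(k+1)/f(k)}$, so that
\begin{equation}\label{eq:xy}
x^2\ge\frac{N-k}N,\qquad y^2\ge\frac{k+1}N.
\end{equation}
The identity in (\ref{eq:key}) then gives $|Uu|\le(N+1)|\nabla_nf|/\sqrt f$. By (\ref{eq:Dk}) and (\ref{eq:L2}), $C(n,t)\le1+(N+1)^2$. This proves (\ref{eq:order}) when $n\ge2$ is bounded, since then both sides are of order one. From now on $n$ exceeds a suitable absolute constant.

The estimates will involve the reflected laws $\pi=b_{n,q}$ and $p=b_{n-1,q}$, which satisfy
\begin{equation}\label{eq:dual}
b_n(k)\pi(k)=\binom nk^2(tq)^n,\qquad b_{n-1}(k)p(k)=\binom{n-1}k^2(tq)^{n-1}.
\end{equation}
For integers $0\le k\le\lambda$, with $k\ge1$ in the second line, we have
\begin{gather}
\pi(k)\le p(k)\le2\pi(k),\qquad\pi([k,n])\ge1/2,\label{eq:B1}\\
1-\frac{2(\lambda+1-k)}\lambda\le\frac{\pi(k-1)}{\pi(k)}=\frac{kt}{(n-k+1)q}\le\frac k\lambda,\label{eq:B2}\\
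e^{-2(\lambda-k)^2/\lambda}\lesssim\sqrt{k+1}\,\pi(k)\lesssim e^{-(\lambda-k)^2/(2\lambda)}.\label{eq:B3}
\end{gather}
The first line uses $p(k)/\pi(k)=(n-k)/(nt)$ and the fact that $\pi$ has a median between $\lfloor\lambda\rfloor$ and $\lceil\lambda\rceil$ \cite{kb}. For the third, Stirling's formula gives $\sqrt{k+1}\,\pi(k)\asymp e^{-nH}$, where $H$ is the relative entropy of Bernoulli($k/n$) from Bernoulli($q$). This lies between $(q-k/n)^2/(2q)$ and $(q-k/n)^2/(tq)$. Finally, if $\lambda\le\log n$ then $nq^2\lesssim1$, and so
\begin{equation}\label{eq:B4}
\pi(k)\asymp\lambda^ke^{-\lambda}\qquad(k=0,1,2).
\end{equation}

Given a positive $f$, define
$$c_k=b_n(k)\frac{(\nabla_nf(k))^2}{f(k)},\qquad\Sigma=\sum_{k=0}^nc_k,\qquad a_k=\sqrt{\pi(k)c_k},\qquad v_k=(tq)^{n/2}\binom{n-1}k|u(k)|,$$
with $v_{-1}=v_n=0$. Then $I(f)\asymp\lambda\Sigma$, and (\ref{eq:Dk}) reads
\begin{equation}\label{eq:Dv}
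D_k\le v_k^2/p(k).
\end{equation}
We will bound $v_k$ by partial sums of the $a_i$, and then use the following Hardy inequalities.

\begin{lem}\label{lem:hardy}
For every integer $0\le M\le\lambda$,
$$\sum_{k=M}^{n-1}\frac1{p(k)}\Big(\sum_{i>k}a_i\Big)^2\le\frac{\lambda\Sigma}{\pi([0,M])},\qquad
\sum_{k=0}^{M-1}\frac1{p(k)}\Big(\sum_{i\le k}a_i\Big)^2\le2\lambda\Sigma.$$
\end{lem}

\begin{proof}
Let $(z_k)$ be any sequence with $z_{-1}=z_n=0$. Apply (\ref{eq:L2}) to $h(k)=(-1)^kz_k/\binom{n-1}k$ and drop the last term. By (\ref{eq:dual}), this gives
$$\sum_{k=0}^{n-1}\frac{z_k^2}{p(k)}\le\lambda\sum_{k=0}^n\frac{(z_k-z_{k-1})^2}{\pi(k)}.$$
For the first claim, take $z_k=\sum_{i>k}a_i$ for $k\ge M$ and $z_k=z_M\pi([0,k])/\pi([0,M])$ for $k<M$. The sum on the right is at most $\Sigma+z_M^2/\pi([0,M])$, and $z_M^2\le(1-\pi([0,M]))\Sigma$ by Cauchy--Schwarz.

For the second claim, take $z_k=\sum_{i\le k}a_i$ for $k<M$ and $z_k=z_{M-1}\pi([k+1,n])/\pi([M,n])$ for $k\ge M$. The same computation bounds the sum by $\Sigma/\pi([M,n])\le2\Sigma$.
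\end{proof}

Call the site $k$ \emph{left-singular} if $y<1/2$, \emph{right-singular} if $x<1/2$, and \emph{regular} otherwise. By (\ref{eq:xy}), a left-singular site has $k+1<N/4$ and $x^2>3/4$. A right-singular site has $k>3N/4$ and $y^2>3/4$.

\begin{lem}\label{lem:sites}\mbox{ }
\begin{enumerate}
\item At a regular site, $|v_k-v_{k-1}|\le5a_k$.
\item At a right-singular site, $v_k\le2a_k$ and $v_{k-1}\le2\sqrt N\,a_k$.
\item At a left-singular site, $v_{k-1}\le2a_k$ and $v_k\le2\sqrt{N/(k+1)}\,a_k$. Moreover,
\begin{equation}\label{eq:sing}
D_k\le\min\Big\{4c_k,\ \frac{2y^2v_k^2}{\pi(k)}\Big\}\log\frac1{y^2}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Put $\theta=\frac Nn\sqrt{\pi(k)b_n(k)f(k)}$. By (\ref{eq:XY}), (\ref{eq:factor}) and (\ref{eq:dual}),
$$v_{k-1}=\theta|x-1/x|,\qquad v_k=\theta|y-1/y|,\qquad a_k=\theta|x^2-y^2|.$$
At a regular site, $|v_k-v_{k-1}|\le\theta|x-y|(1+1/(xy))\le5a_k$.

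At a left-singular site, $x^2-y^2\ge\max\{1/2,|x^2-1|\}$. Hence $v_{k-1}\le a_k/x\le2a_k$ and $v_k\le\theta/y\le2a_k/y$, and (\ref{eq:xy}) bounds $1/y$. Right-singular sites are treated in the same way, with $x$ and $y$ exchanged.

To prove (\ref{eq:sing}), write
$$D_k=tb_n(k)f(k)\log\frac{f(k)}{F(k+1)}+qb_n(k+1)f(k+1)\log\frac{f(k+1)}{F(k+1)}.$$
Since $y<1$, the second term is negative, so $D_k\le(\theta^2/\pi(k))\log(1/y^2)$. Now use $\theta\le2a_k$ and $\theta\le\frac43yv_k$.
\end{proof}

\begin{prop}\label{prop:upper}
For all $k$ we have $v_k^2\lesssim\Sigma$. For every integer $0\le M<\lambda$,
\begin{equation}\label{eq:upper}
\sum_{k\ge M}D_k\lesssim\frac{\lambda\Sigma}{\pi([0,M])},\qquad
\sum_{k<M}D_k\lesssim\Big(\lambda+\log n+\frac n{\lambda-M}\Big)\Sigma.
\end{equation}
\end{prop}

\begin{proof}
Starting from $v_n=0$, Lemma \ref{lem:sites} and downward induction give
\begin{equation}\label{eq:down}
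v_k\le5\sum_{i>k}a_i+2\sqrt N\max\{a_i: i>k,\ i>3N/4\},
\end{equation}
where an empty maximum is zero. Let $K=\lceil2n/3\rceil$ and $i>3N/4$. For $k\ge K$ we have $p(k+1)\le p(k)/2$. Hence
$$p(i-1)\le2^{2-n/12}p(K),\qquad\pi(i)=\frac{nq}i\,p(i-1)\le2q\,p(i-1).$$
In particular $N\pi(i)\lesssim1$. Together with $(\sum_ia_i)^2\le\Sigma$, this gives $v_k^2\lesssim\Sigma$.

By unimodality, $p(k)\ge p(M)p(K)$ for $M\le k\le K$. Also $p(M)\ge\pi([0,M])/N$, by (\ref{eq:B1}) and (\ref{eq:B2}). So, for $i>3N/4$,
$$N\pi(i)\sum_{k=M}^{i-1}\frac1{p(k)}\lesssim\lambda\Big(2+\frac{n\,2^{2-n/12}}{p(M)}\Big)\lesssim\frac\lambda{\pi([0,M])}.$$
Now substitute (\ref{eq:down}) into (\ref{eq:Dv}), and bound the square of the maximum by the sum of the squares. The last display and Lemma \ref{lem:hardy} give the first inequality of (\ref{eq:upper}).

For the second, note that no site $k<M$ is right-singular. By (\ref{eq:sing}) and (\ref{eq:xy}), the left-singular sites contribute at most $4\Sigma\log N$. For a regular site $k<M$, apply Part 1 of Lemma \ref{lem:sites} repeatedly, going back to the previous left-singular site or to $v_{-1}=0$. This gives
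$$v_k\le5\sum_{i\le k}a_i+2\max_{i<k}\sqrt{\frac N{i+1}}\,a_i.$$
By (\ref{eq:Dv}), (\ref{eq:B1}) and Lemma \ref{lem:hardy}, the regular sites therefore contribute at most a constant times
$$\lambda\Sigma+\sum_{i<M}\frac{Nc_i}{i+1}\sum_{k=i+1}^{M-1}\frac{\pi(i)}{\pi(k)}.$$
By (\ref{eq:B2}), $\pi(i)/\pi(k)\le\frac{i+1}\lambda(M/\lambda)^{k-i-1}$. So the inner sum is at most $(i+1)/(\lambda-M)$, as required.
\end{proof}

For the lower bound we use an oscillating function whose left and right differences nearly cancel. It is cut off at a site where its value is large, so that the cut contributes little to $I(f)$.

\begin{prop}\label{prop:lower}
For every integer $0\le j\le\lambda-2$,
$$C(n,t)\gtrsim\frac1\lambda\Big(1+\frac{j+1}{n\pi(j)}\Big)^{-1}\sum_{j<k\le\lambda-1}\frac1{\pi(k)}.$$
\end{prop}

\begin{proof}
For $0\le k\le n-1$, put $T_k=\pi([k+1,n])$ and
$$h_k=T_k\Big/\binom{n-1}k=n\int_0^qs^k(1-s)^{n-1-k}\,ds.$$
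This sequence is decreasing because $q\le1/2$. Define
$$f(k)=2+\frac1{h_{j+1}}\sum_{i=\max\{j,k\}}^{n-1}(-1)^{i-j}h_i.$$
For $k>j$, the alternating series bound gives $1\le f(k)\le3$. On $[0,j]$ the function is constant, with value at least $h_j/h_{j+1}\ge(n-1-j)/(j+1)$.

We have $\binom nk\nabla_nf(k)=\binom{n-1}{k-1}\Delta f(k-1)+\binom{n-1}k\Delta f(k)$. So $h_{j+1}\binom nk|\nabla_nf(k)|$ equals $0$ for $k<j$, equals $T_j$ for $k=j$, and equals $T_{k-1}-T_k=\pi(k)$ for $k>j$, where $T_n=0$. With $Z=(tq)^n/h_{j+1}^2$, Equation (\ref{eq:dual}) gives
$$I(f)\le\lambda Z\Big(\frac{j+1}{(n-1-j)\pi(j)}+\sum_{k>j}\pi(k)\Big)\lesssim\lambda Z\Big(1+\frac{j+1}{n\pi(j)}\Big).$$
For $j<k\le\lambda-1$, the equality in (\ref{eq:Dk}), together with (\ref{eq:twoA}), (\ref{eq:dual}) and (\ref{eq:B1}), gives
$$D_k\ge\frac n{6N}\,\frac{ZT_k^2}{p(k)}\gtrsim\frac Z{\pi(k)}.$$
The result follows from (\ref{eq:reduce}).
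\end{proof}

It remains to choose $M$ and $j$.

\begin{proof}[{\bf Proof of Theorem \ref{thm:order}}]
By (\ref{eq:reduce}), the upper bounds amount to estimates of $\sum_kD_k/(\lambda\Sigma)$.

{\bf The case $\lambda\le2$.} Here $\pi(0)\ge e^{-4}$. Taking $M=0$ in (\ref{eq:upper}) gives $C(n,t)\asymp1$.

{\bf The case $2<\lambda\le\log n$.} By (\ref{eq:B4}), $n\pi(0)\gtrsim1$. Proposition \ref{prop:lower} with $j=0$ gives $C(n,t)\gtrsim1/(\lambda\pi(1))\asymp e^\lambda/\lambda^2$.

For the upper bound, Proposition \ref{prop:upper} with $M=2$ gives
$$\sum_{k\ge2}D_k\lesssim\frac{e^\lambda}{\lambda^2}\,\lambda\Sigma,\qquad D_1\le\frac{v_1^2}{p(1)}\lesssim\frac{e^\lambda}{\lambda^2}\,\lambda\Sigma.$$
If the site $0$ is regular, then $v_0\le5a_0$ and so $D_0\le25\Sigma$. Otherwise it is left-singular, and (\ref{eq:sing}) gives $D_0\lesssim\Sigma\min\{1,e^\lambda y^2\}\log(1/y^2)\le\lambda\Sigma$. The last step uses that $(\log s)/s$ decreases for $s\ge e^\lambda$. Thus $C(n,t)\asymp e^\lambda/\lambda^2$.

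{\bf The case $\lambda\ge\log n$, upper bound.} Now $\lambda$ is large and $\ep\ge n^{-2}$, so $1\le L\le3\lambda$. Take $M=\lfloor\lambda-\sqrt{\lambda L}/8\rfloor$, which exceeds $\sqrt\lambda$. For $M-\sqrt\lambda\le k\le M$,
$$2(\lambda-k)^2/\lambda\le2(\sqrt L/8+2)^2\le L/16+16.$$
Summing (\ref{eq:B3}) over these $k$ gives $\pi([0,M])\gtrsim e^{-L/16}$. By (\ref{eq:upper}),
$$C(n,t)\lesssim e^{L/16}+\frac1{q\sqrt{\lambda L}}=(e+1/\ep)^{1/16}+\frac1{\sqrt{\ep L}}\lesssim1+\frac1{\sqrt{\ep L}}.$$

{\bf The case $\lambda\ge\log n$, lower bound.} Since $C(n,t)\ge1/2$, it is enough to prove $C(n,t)\gtrsim1/\sqrt{\ep L}$. If $L>\lambda/25$, take $j=0$. As $n\pi(0)\le ne^{-\lambda}\le1$, Proposition \ref{prop:lower} gives
$$C(n,t)\gtrsim\frac n\lambda\,\frac{\pi(0)}{\pi(1)}\asymp\frac1{q\lambda}=\frac1{\sqrt{\ep\lambda}}\gtrsim\frac1{\sqrt{\ep L}}.$$
If $L\le\lambda/25$, take $j=\lfloor\lambda-\sqrt{\lambda L}\rfloor$ and put $d=\lambda-j$. Then $d\asymp\sqrt{\lambda L}$ and $\sqrt\lambda\le d\le\lambda/4$. By (\ref{eq:B3}),
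$$\pi(j)\lesssim\lambda^{-1/2}e^{-L/2}\le\sqrt{\ep/\lambda}=q\asymp(j+1)/n.$$
Every integer $k$ with $j<k\le j+\lambda/(2d)$ satisfies $k\le\lambda-1$. For these $k$, (\ref{eq:B2}) gives $\pi(j)/\pi(k)\ge(1-2d/\lambda)^{\lambda/(2d)}\ge1/4$. There are at least $\lambda/(4d)$ of them, so Proposition \ref{prop:lower} gives
$$C(n,t)\gtrsim\frac1{\lambda q}\sum_{j<k\le\lambda-1}\frac{\pi(j)}{\pi(k)}\gtrsim\frac1{qd}\asymp\frac1{\sqrt{\ep L}}.$$
This proves (\ref{eq:order}).

For fixed $n$, the first expression in (\ref{eq:order}) increases with $\lambda\ge1$ and the second decreases. Both have order $n/(\log n)^2$ at $\lambda=\log n$, which gives the supremum. Both tend to infinity when $\lambda\to\infty$ and $\ep\to0$. Conversely, a bound on $\lambda$ controls the first expression and forces $n$ to be bounded in the second range. A bound on $1/\ep$ controls the second expression and forces $n$ to be bounded in the first range. This gives the last assertion.
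\end{proof}

\begin{thebibliography}{99}

\bibitem{bg} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163:1--28, 1999.

\bibitem{bl} S.~G. Bobkov and M.~Ledoux. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. \emph{J. Funct. Anal.}, 156:347--365, 1998.

\bibitem{chafai} D.~Chafa\"{\i}. Binomial-Poisson entropic inequalities and the $M/M/\infty$ queue. \emph{ESAIM Probab. Stat.}, 10:317--339, 2006.

\bibitem{ers} M.~Ernst, G.~Reinert and Y.~Swan. On infinite covariance expansions. arXiv:1906.08376.

\bibitem{gk} L.~Gavalakis and I.~Kontoyiannis. Entropy and the discrete central limit theorem. arXiv:2106.00514.

\bibitem{hjy} E.~Hillion, O.~Johnson and Y.~Yu. A natural derivative on $[0,n]$ and a binomial Poincar\'e inequality. \emph{ESAIM Probab. Stat.}, 18:703--712, 2014. arXiv:1107.0127.

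\bibitem{johnson} O.~Johnson. A discrete log-Sobolev inequality under a Bakry--\'Emery type condition. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 53:1952--1970, 2017.

\bibitem{survey} O.~Johnson. Entropy and thinning of discrete random variables. arXiv:1510.05390.

\bibitem{kb} R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica}, 34:13--18, 1980.

\bibitem{klaassen} C.~Klaassen. On an inequality of Chernoff. \emph{Ann. Probab.}, 13:966--974, 1985.

\bibitem{liggett} T.~M. Liggett. Ultra logconcave sequences and negative dependence. \emph{J. Combin. Theory Ser. A}, 79:315--325, 1997.

\bibitem{miclo} L.~Miclo. An example of application of discrete Hardy's inequalities. \emph{Markov Process. Related Fields}, 5:319--330, 1999.

\end{thebibliography}

\end{document}
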